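# Minimax Limits of Dynamics-Blind Guided Diffusion for Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Guided diffusion evaluates a target policy by steering a diffusion model of behavior trajectories. In STITCH-OPE (Goli et al., 2025), the steering term is computed from the two policies and the noisy iterate. We determine the best that any such rule can do. Call a guide *blind* if it may use the policies and all past iterates, with unlimited strength and computation, but not the unknown dynamics, the reward or the denoiser's output. We allow one run of the stochastic sampler per window, in continuous time and with exact scores.

Let $p$ and $q$ be the behavior and target laws of the part of a window whose law is known; for a one-step window, this is the action. Suppose $p$ is a bounded perturbation of a strongly log-concave law and $q\ll p$. Then the minimax total variation error, over dynamics of unrestricted scale, **equals the distance from $q$ to the mixtures of exponential tilts of $p$**. Blind guidance can thus shift or widen a Gaussian policy exactly, but for narrowing one it is no better in the worst case than no guidance. When windows of a repeated task are stitched, with time-dependent dynamics and no discounting, the minimax bias per step either is zero or tends to the full reward range.

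## 1 Introduction

| Target policy | No guidance | STITCH-OPE guidance | Best blind guide |
|---|---|---|---|
| **A: Shifted**, $\mathcal N(1,1)$ | 0.38 | ≥ 0.38 | **0** |
| **B: Wider**, $\mathcal N(0,4)$ | 0.32 | ≥ 0.32 | **0** |
| **C: Narrower**, $\mathcal N(0,1/4)$ | 0.32 | ≥ 0.32 | **0.32** |

*Table 1: Worst-case total variation error, to two decimals, of a one-step window with behavior policy $\mathcal N(0,1)$ and an exact continuous-time sampler. The STITCH-OPE column refers to its normalized guidance, with any coefficients.*

Off-policy evaluation (OPE) estimates the value of a target policy $\pi$ from data logged by a behavior policy $\beta$. Importance sampling corrects the mismatch exactly, but its variance can be exponential in the horizon [2, 3]. STITCH-OPE [1] moves the correction inside a diffusion model. It generates windows of $w$ steps, steers each one with the difference of the two policy scores, and joins the windows end to end. Since the guidance needs only the policies, one model serves every target.

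The main theorem of [1] bounds the bias by a multiple of $\kappa^w\delta_\beta$, where $\kappa$ bounds $\pi/\beta$ and $\delta_\beta$ is the error of the behavior model. Its proof takes the guided law to be the importance-reweighted behavior law. Particular guidance rules are known to miss their intended reweighting [4–6], and [1] proposes adaptive coefficients and richer guidance functions as future work. We ask how much of the reweighting the *best* rule of this kind can deliver.

- **Exact Minimax Error.** Under the regularity condition in the abstract, the optimal worst-case strategy is to shift the initial point at random and then apply no guidance. The shift comes from work on linear tilts [7, 8]. Our main contribution is the converse: no blind guide does better, for any admissible pair $p,q$ (Theorem 3.3).
- **Limits of the Existing Rule.** The normalized guidance of STITCH-OPE has worst-case error at least that of no guidance (Theorem 3.4).
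- **A Zero–One Law for Stitching.** On repeated tasks with time-dependent dynamics, any positive minimax error per window grows into the largest possible bias per step (Theorem 3.5).
- **Consequences and a Remedy.** We obtain a closed form for Gaussian laws, and a feedback example whose error tends to one exponentially in $w$. For bounded states and likelihood ratios, shrinking the unknown state coordinates makes a noised version of the STITCH-OPE guidance asymptotically exact (Section 4).

## 2 Preliminaries

**Off-Policy Evaluation.** We consider Markov decision processes (MDPs) with continuous states and actions, horizon $T$ and rewards in $[0,1]$. The value of $\pi$ is $J(\pi)=\mathbb E_\pi\sum_{t<T}\gamma^tR_t(s_t,a_t)$. We write $\mu(f)=\int f\,d\mu$ and $\mathrm{TV}(\mu,\mu')=\sup_{0\le f\le1}|\mu(f)-\mu'(f)|$.

**Windows.** Given its first state, we split a window as $(X,Z)\in\mathbb R^d\times\mathbb R^n$. The part $X$ has a known law, $p$ under $\beta$ and $q$ under $\pi$. The part $Z$ is drawn from an unknown kernel $P(\cdot\mid X)$, which is the same under both policies. The window laws are thus $p\otimes P$ and $q\otimes P$. In any MDP, a one-step window from $s$ has this form, with
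$$X=a,\qquad Z=s',\qquad p=\beta(\cdot\mid s),\qquad q=\pi(\cdot\mid s).$$
Section 3.3 treats longer windows. All behavior window laws are assumed to have an everywhere finite moment generating function.

**Denoising Diffusion Models.** For a law $\mu$ and a signal-to-noise ratio $u\ge0$, define
$$\mu_{u,y}(dx)\propto e^{y\cdot x-u|x|^2/2}\mu(dx).$$
Its mean $m_\mu(u,y)$ is the exact denoiser. Let $B$ be a Brownian motion. The equation
$$dy_u=m_\mu(u,y_u)\,du+dB_u,\qquad y_0=0,\tag{1}$$
has a unique solution, distributed as $uW+B_u$ with $W\sim\mu$ independent of $B$. Hence $\lim_{u\to\infty}y_u/u\sim\mu$. The process $y_u/\sqrt{u(1+u)}$ is the usual continuous-time DDPM sampler. See [9, §1] for these facts. This model has no learning or discretization error, so $\delta_\beta=0$.

**Guided Diffusion.** Algorithm 2 of [1] shifts each denoising step by its variance times
$$\alpha\,g^\pi/|g^\pi|-\lambda\,g^\beta/|g^\beta|,$$
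where $g^\pi,g^\beta$ are the policy scores at the noisy iterate. In the coordinates of (1), this adds a drift of norm at most $(\alpha+\lambda)/\sqrt{u(1+u)}$.

## 3 Proposed Framework

### 3.1 Blind Guidance for Off-Policy Evaluation

**Definition 3.1.** A *blind guide* has a private random seed. From the seed it chooses $y_0$, and from the seed and the path up to time $u$ it chooses a drift $g_u$. The sampler follows
$$dy_u=\big(m_{p\otimes P}(u,y_u)+g_u\big)\,du+dB_u.\tag{2}$$
The output $(\hat X,\hat Z)$ is any measurable function of the seed and the whole path. These rules may depend on $p,q,n$, but not on $P$ or the reward. For each seed, we require (2) to have a global weak solution, unique in law, on the instances considered.

The definition allows arbitrary schedules, normalizations, adaptive coefficients and post-processing. The guide may also learn about $P$ by watching the path. Write $\hat p_G(P)$ for the output law of a guide $G$, and
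$$\mathrm{Err}(G)=\sup_P\mathrm{TV}\big(\hat p_G(P),\,q\otimes P\big).$$
This is the worst bias over all dynamics and all $[0,1]$-valued payoffs of the window.

### 3.2 Guidance by a Random Initial Shift

Let $p_c(dx)\propto e^{c\cdot x}p(dx)$, and let $p_\nu=\int p_c\,\nu(dc)$ for a probability measure $\nu$. Define
$$\Delta=\Delta(p,q)=\inf_\nu\mathrm{TV}(q,p_\nu).$$
Consider the guide that draws $c\sim\nu$, starts at $y_0=(c,0)$, sets $g=0$ and outputs $\lim y_u/u$. By the definition of the denoiser,
$$m_{p\otimes P}\big(u,y+(c,0)\big)=m_{p_c\otimes P}(u,y).$$
This is the linear-tilt identity of Moitra, Risteski and Rohatgi [7]. By (1), the output has law $p_\nu\otimes P$ for every $P$. Therefore
$$\inf_G\mathrm{Err}(G)\le\Delta.\tag{3}$$

### 3.3 Sub-Trajectory Stitching

A *task* is a known $w$-step controlled Markov chain with a fixed initial state and two policies $\beta,\pi$. We consider MDPs that restart the task every $w$ steps, where $w$ divides $T$. The state is $s_t=(x_t,z_t)$:

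- $x_t$ records the task's states and actions since the last restart. The policies read only $x_t$.
- $z_t$ starts at $0$ and follows unknown kernels $P_t(\cdot\mid s_t,a_t)$, with noise independent of the task's.

In each window, $X$ collects the $x$- and action coordinates and $Z$ collects the $z$-coordinates.

The stitched sampler runs (2) once per window, using that window's exact behavior law given the last generated $z$. The guide may remember all earlier windows. The estimate $\hat J$ is the return of the generated trajectory under the true reward. Define
$$\mathrm{Bias}_T=\inf_G\ \sup\ \big|\mathbb E\hat J-J(\pi)\big|,$$
where the supremum is over the dimension of $z$, the kernels $P_t$ and the rewards $R_t$.

### 3.4 Theoretical Analysis

We need one assumption.

**Assumption 3.2.** On an affine subspace $E\subseteq\mathbb R^d$, the law $p$ has density $e^{-V-U}$. Here $V:E\to\mathbb R\cup\{\infty\}$ is lower semicontinuous and strongly convex, and $U$ is bounded. Also, $q\ll p$.

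Gaussians, Gaussians truncated to a box, and uniform laws on convex bodies are all admissible choices of $p$. Our main result is that (3) is always tight. Proofs are deferred to Appendix A.

**Theorem 3.3 (Exact Minimax Error).** Under Assumption 3.2, for every $n\ge1$,
$$\inf_{G\ \mathrm{blind}}\mathrm{Err}(G)=\Delta(p,q).$$

**Theorem 3.4 (Bounded Guidance).** Under Assumption 3.2, let a blind guide satisfy $y_0=0$ and $|g_u|\le M/\sqrt u$ for some constant $M$. Then $\mathrm{Err}(G)\ge\mathrm{TV}(p,q)$, which is the error of no guidance. This covers the normalized STITCH-OPE guidance for all $\alpha,\lambda$.

**Theorem 3.5 (Zero–One Law).** Under Assumption 3.2 and in the setting of Section 3.3, $\mathrm{Bias}_T=0$ if $\Delta=0$. Otherwise, for every $N\ge1$,
$$\mathrm{Bias}_T\ \ge\ \max\Big\{\Delta\sum_{t=w}^{T-1}\gamma^t,\ \ \big(1-2e^{-N\Delta^2/2}\big)\sum_{t=Nw}^{T-1}\gamma^t\Big\}.$$
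In particular, if $\Delta>0$ and $\gamma=1$, then $\mathrm{Bias}_T/T\to1$.

**Remarks.** The hard instance for Theorem 3.3 has one unknown state coordinate and one unknown parameter. With probability $f(X)$ the next state lands in a hidden goal set, and otherwise it is scattered. The state varies on a much larger scale than the actions, so the sampler settles it first. During that phase, the guide can affect the actions only through an exponential tilt. We show that moving the state coordinate cannot help either: **searching for a randomly placed goal finds it no more often, asymptotically, than the best tilt followed by unguided diffusion.**

Row C of Table 1 has $\kappa=2$ and $\delta_\beta=0$, yet its bias is positive. The bias bound of [1] therefore does not carry over from ideal reweighting to the sampler, under any blind guidance rule. The lower bound of Theorem 3.3 also holds for all sufficiently fine discretizations (Appendix A.4).

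## 4 Analytical Evaluation

We answer three questions, with proofs in Appendix B.

1. Which Gaussian policies can blind guidance evaluate?
2. What happens to feedback as the window grows?
3. Can the lower bound be avoided?

### 4.1 Gaussian Policies

**Corollary 4.1.** Let $p,q$ be Gaussian with the same affine support. Let $\sigma_j^2$ be the eigenvalues of $\Sigma_p^{-1}\Sigma_q$ on that support. Then
$$\Delta=\mathrm{TV}\Big(\bigotimes_{\sigma_j<1}\mathcal N(0,\sigma_j^2),\ \bigotimes_{\sigma_j<1}\mathcal N(0,1)\Big)\ \ge\ 1-\prod_{\sigma_j<1}\Big(\frac{2\sigma_j}{1+\sigma_j^2}\Big)^{1/2}.$$
In particular, $\Delta=0$ if and only if $\Sigma_q\succeq\Sigma_p$.

A bounded likelihood ratio forces the opposite inequality, $\Sigma_q\preceq\Sigma_p$. **Among Gaussian laws, a bounded ratio and zero minimax error are compatible only when $q=p$.** For example, take state-independent policies, six action coordinates and $w=8$. Halving the standard deviation of the action noise gives $\Delta\ge1-0.8^{24}>0.99$.

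### 4.2 Feedback Policies

**Corollary 4.2.** Let $\beta=\mathcal N(0,1)$ and $\pi(\cdot\mid s_t)=\mathcal N(ka_{t-1},1)$, where $0<|k|\le1$ and the previous action is reset to $0$ at each restart. For $w\ge2$,
$$\Delta\ge1-e^{-k^2w/144}.$$

At each state, $\pi$ is a translate of $\beta$, so generating one step at a time by Section 3.2 is exact. Over a longer window, feedback reduces the variance in some directions, and a blind guide cannot reproduce that reduction for all dynamics.

### 4.3 Rescaling the State

Consider the guide with $y_0=0$, output $\lim y_u/u$ (or $0$ if there is no limit), and drift
$$g_u=\big(m_q(u,y^X_u)-m_p(u,y^X_u),\ 0\big).\tag{4}$$
By Tweedie's formula, this is the score of the noised $q$ minus the score of the noised $p$. It is a noised version of the guidance in [1].

**Proposition 4.3.** Suppose Assumption 3.2 holds and $dq/dp$ is bounded, and fix $n$. The error of guide (4), maximized over kernels supported in $\{|z|\le\varepsilon\}$, tends to $0$ as $\varepsilon\to0$.

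If $Z$ is bounded, the error can therefore be made arbitrarily small by shrinking $Z$ before building the diffusion model.

## 5 Limitations

The lower bounds concern one run of the stochastic sampler per window. They do not cover deterministic samplers, guidance evaluated at the denoised estimate [10], or guidance trained on transition data [11]. Some restriction is necessary, since exact denoiser values determine the window law.

The worst case uses states whose scale is large relative to the action noise. We do not determine the minimax error at a fixed scale, and Proposition 4.3 gives no rate. For $w>1$, the exact formula assumes that the policies read only coordinates with known dynamics. All results use exact scores, and we make no claim about benchmark performance.

## 6 Conclusion

Under Assumption 3.2, blind guidance is exactly as powerful in the worst case as a random exponential tilt. Tuning coefficients or redesigning the guidance function cannot improve on this. A better guarantee requires a change outside this class, such as using the denoiser or the data, taking several runs, or controlling the relative scale of states and actions.

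## Appendix A Theoretical Analysis

### A.1 Definitions and Properties of Tilts

Let $\rho(f)=\sup_cp_c(f)$. Let $\mathcal F$ be the set of Lipschitz functions on $\mathbb R^d$ with $0<\inf f\le\sup f<1$.

**Lemma A.1.** Under Assumption 3.2 there is $C=C(p)$ such that:

1. $\operatorname{tr}\operatorname{Cov}(p_{u,y})\le C/(1+u)$ for all $u,y$.
2. $p_{u,y}(f)\le e^{Cu/2}\rho(f)$ for all $u,y$ and $f\ge0$.
3. $\Delta=\sup_{f\in\mathcal F}\,[q(f)-\rho(f)]$.

*Proof.* (1) Let $V$ be $a$-strongly convex. The law on $E$ proportional to $e^{-V+y\cdot x-u|x|^2/2}$ is $(a+u)$-strongly log-concave. By the Brascamp–Lieb inequality [12], its covariance is at most $I/(a+u)$. The density of $p_{u,y}$ relative to this law is at most $e^{2\|U\|_\infty}$. Hence $\operatorname{tr}\operatorname{Cov}(p_{u,y})\le e^{2\|U\|_\infty}d/(a+u)$.

(2) Let $c$ minimize the strongly convex function $|c|^2/2+u\log\int e^{c\cdot x}dp-y\cdot c$. Then $y=c+u\bar x$, where $\bar x$ is the mean of $p_c$. It follows that
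$$p_{u,y}(dx)\propto e^{-u|x-\bar x|^2/2}p_c(dx).$$
The weight is at most $1$. By Jensen's inequality and part 1 at $u=0$, its $p_c$-mean is at least $e^{-Cu/2}$.

(3) Every measurable $f$ with values in $[0,1]$ satisfies $q(f)-\rho(f)\le\Delta$. For the converse, the densities $dp_\nu/dp$ form a convex subset of $L^1(p)$ at distance $2\Delta$ from $dq/dp$. Hahn–Banach gives a function $\phi$ with $|\phi|\le1$ and $q(\phi)-\sup_\nu p_\nu(\phi)=2\Delta$. Thus $f_0=(1+\phi)/2$ satisfies $q(f_0)-\rho(f_0)=\Delta$.

It remains to approximate $f_0$ uniformly over tilts. Let $\Omega$ be the interior of $\{V<\infty\}$ in $E$, so that $p(\Omega)=q(\Omega)=1$. Choose a compact $K\subset\Omega$ with $q(K)\ge1-\varepsilon$. Choose $\delta>0$ so that the closed $2\delta$-neighborhood $K_{2\delta}$ of $K$ in $E$ lies in $\Omega$. The density of $p$ is bounded below on $K_{2\delta}$.

For $x\in K_\delta$, the set $\{x':c\cdot x'\ge c\cdot x\}$ contains half of the $\delta$-ball about $x$ in $E$. Its $p$-mass is therefore at least $1/L$, for some $L\ge1$ independent of $x$ and $c$. Hence $dp_c/dp\le L$ on $K_\delta$ for every $c$.

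Choose a Lipschitz $f_1:\mathbb R^d\to[0,1]$ that vanishes on $E\setminus K_\delta$ and is within $\varepsilon/L$ of $f_0\mathbf 1_K$ in $L^1(p+q)$. Then $q(f_1)\ge q(f_0)-2\varepsilon$ and $\rho(f_1)\le\rho(f_0)+\varepsilon$. The function $f=\varepsilon+(1-2\varepsilon)f_1$ lies in $\mathcal F$ and satisfies $q(f)-\rho(f)\ge(1-2\varepsilon)(\Delta-3\varepsilon)$. Let $\varepsilon\to0$. ∎

### A.2 Analysis of the Hidden-Goal Instance

Fix $f\in\mathcal F$ and a smooth probability density $\psi$ with compact support in $(0,1)$. For small $\eta>0$, set
$$\ell=\eta^{-3},\qquad\varphi=\mathcal N(0,\ell^2/\eta^2).$$
Let $h$ be the $1$-periodic function equal to $\eta^{-1}\psi(\cdot/\eta)$ on $[0,1)$. It has mean $1$, and $\|h'\|_\infty=O(\eta^{-2})$. Write $h_v=h*\mathcal N(0,v)$. Implied constants below depend only on $p,f,\psi$.

For $\theta\in[0,1)$, define
$$P_\theta(dz\mid x)=\Big[1-f(x)+f(x)\frac{h(z/\ell-\theta)}{\bar h_\theta}\Big]\varphi(dz),\qquad \bar h_\theta=\int h(z/\ell-\theta)\,\varphi(dz).$$
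The Fourier coefficients of $h$ have modulus at most $1$, so
$$|\bar h_\theta-1|\le2\sum_{j\ge1}e^{-2\pi^2j^2/\eta^2}\le\eta.$$
The goal set is $S_\theta=\{z:\ (z/\ell-\theta)\bmod1\in[0,\eta]\}$. By construction,
$$P_\theta(S_\theta\mid x)\ge f(x).\tag{5}$$

**Lemma A.2 (Hidden Goal).** Draw $\theta$ uniformly and run any blind guide on $p\otimes P_\theta$. The guide may know $f$ and $\eta$. As $\eta\to0$:

1. $\Pr(\hat Z\in S_\theta)\le\rho(f)+O(\eta\log(1/\eta))$.
2. If $y_0=0$ and $|g_u|\le M/\sqrt u$ for a fixed $M$, then $\Pr(\hat Z\in S_\theta)\le p(f)+o(1)$.

The same holds if the window has additional constant coordinates that do not depend on $\theta$.

*Proof.* We compare $p\otimes P_\theta$ with a reference law that has no goal:
$$\mu^\circ=p^\circ\otimes\varphi,\qquad p^\circ\propto(1-f)p.$$
Constant coordinates have the same drift under both laws and can be ignored.

**Step 1: The difference of the drifts.** Put
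$$F=p_{u,y^X}(f),\qquad o=\frac{F}{(1-F)\bar h_\theta},\qquad v=v(u)=\frac1{\ell^2u+\eta^2}.$$
Under $\varphi_{u,y^Z}$, the variable $z/\ell$ has law $\mathcal N(\ell vy^Z,v)$. The normalizing integrals of $(p\otimes P_\theta)_{u,y}$ and $\mu^\circ_{u,y}$ therefore have ratio
$$(1-p(f))\big(1+o\,h_v(\ell vy^Z-\theta)\big).$$
A denoiser is the $y$-gradient of the logarithm of its normalizing integral. Hence
$$\xi_\theta:=m_{p\otimes P_\theta}-m_{\mu^\circ}=\nabla_y\log\big(1+o\,h_v(\ell vy^Z-\theta)\big).$$

We always have $o\le b:=2\sup f/(1-\sup f)$. Also $\nabla F=\operatorname{Cov}_{p_{u,y^X}}(f(X),X)$, whose norm is at most $\operatorname{Lip}(f)\,C/(1+u)$ by Lemma A.1(1). Since $F$ is bounded away from $0$ and $1$, there is $A=A(p,f)$ with
$$|\xi^X_\theta|\le\frac{A}{1+u}\min(1,bh_v),\qquad|\xi_\theta^Z|=\ell v\,\frac{o\,|h_v'|}{1+o\,h_v}.\tag{6}$$
Here $h_v$ and $h_v'$ are evaluated at $\ell vy^Z-\theta$. In particular, $|\xi_\theta|\le C_\eta/(1+u)$ uniformly in $y$ and $\theta$, for some constant $C_\eta$.

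**Step 2: Change of measure.** Let $\mathbb P_\theta$ be the law of the seed and the path. Since $\int_0^\infty|\xi_\theta|^2du$ is bounded, Girsanov's theorem applies on $[0,\infty)$.

Use it to remove the drift $\xi_0$ from $\mathbb P_0$. This gives a law $\mathbb Q$ under which the path solves (2) with denoiser $m_{\mu^\circ}$. Adding the drift $\xi_\theta$ to $\mathbb Q$ gives $\mathbb P_\theta$, by uniqueness in law. Therefore
$$D:=\int_0^1\mathrm{KL}(\mathbb Q\,\|\,\mathbb P_\theta)\,d\theta=\frac12\,\mathbb E_{\mathbb Q}\int_0^\infty\!\!\int_0^1|\xi_\theta(u,y_u)|^2\,d\theta\,du.\tag{7}$$
The law $\mathbb Q$ does not depend on $\theta$. The inner integral thus runs over a full period, wherever the guide has placed $y_u^Z$.

**Step 3: The state coordinate.** For $r>0$, define
$$\Phi_r(v)=\int_0^1\Big(\frac{rh_v'}{1+rh_v}\Big)^2.$$
The heat equation $\partial_vh_v=h_v''/2$ and integration by parts give
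$$\frac d{dv}\int_0^1\log(1+rh_v)=\frac12\Phi_r(v).$$
By Jensen's inequality, $0\le\int_0^1\log(1+rh_v)\le\log(1+r)$. Since $dv/du=-\ell^2v^2$, we obtain
$$\frac12\int_0^\infty\ell^2v^2\,\Phi_r(v)\,du\le\log(1+r).\tag{8}$$

For $u\le\eta$, Lemma A.1(2) gives $F\le e^{C\eta/2}\rho(f)$ at every $y$. Hence $o\le r$ for a number $r$ satisfying
$$\log(1+r)=-\log(1-\rho(f))+O(\eta).$$
The expression for $|\xi_\theta^Z|$ in (6) increases with $o$, so $\int_0^1|\xi_\theta^Z|^2d\theta\le\ell^2v^2\Phi_r(v)$. By (8), this range contributes at most $\log(1+r)$ to (7).

For $u>\eta$, we have $v\le\eta^5$ and $|\xi_\theta^Z|^2\le\ell^2v^2b^2\|h'\|_\infty^2$. The integral of this bound over $u>\eta$ is at most $b^2\|h'\|_\infty^2\eta^5=O(\eta)$.

**Step 4: The known coordinates.** By (6), the range $u\le\eta$ contributes at most $A^2\eta$. For $u>\eta$,
$$|h_v-h|\le\|h'\|_\infty\sqrt v=O(\sqrt\eta).$$
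Since $h$ vanishes outside an arc of length $\eta$, we get $\int_0^1\min(1,bh_v)^2=O(\eta)$. This range also contributes $O(\eta)$. Together with Step 3,
$$D\le-\log(1-\rho(f))+O(\eta).\tag{9}$$

**Step 5: Data processing.** The quantity $D$ is the divergence between two joint laws of $\theta$, the seed and the path. Under the first, $\theta$ is independent of $\hat Z$, so $\{\hat Z\in S_\theta\}$ has probability exactly $\eta$. Under the second, this event has the probability $\zeta$ that we want to bound. Thus
$$D\ge\eta\log\frac\eta\zeta+(1-\eta)\log\frac{1-\eta}{1-\zeta}\ge(1-\eta)\log\frac1{1-\zeta}-O\big(\eta\log(1/\eta)\big).$$
Combining this with (9) proves part 1.

**Step 6: Bounded guides.** Fix $0<\varepsilon<1-p(f)$. By continuity, there is $\delta>0$ such that $F\le p(f)+\varepsilon$ whenever $u,|y^X|\le\delta$.

Under $\mathbb Q$, the process $y^X$ starts at $0$ and has drift $m_{p^\circ}+g^X$. The first term is bounded on this neighborhood, independently of $\eta$. The second has integral at most $2M\sqrt\eta$ over $[0,\eta]$. Hence
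$$e_\eta:=\mathbb Q\Big(\sup_{u\le\eta}|y_u^X|>\delta\Big)\to0.$$
Outside this event, for $u\le\eta$ we have $o\le r'$, where $\log(1+r')=-\log(1-p(f)-\varepsilon)+O(\eta)$. On the event we use $o\le b$. Applying (8) to both bounds gives
$$D\le\log(1+r')+e_\eta\log(1+b)+O(\eta).$$
Repeat Step 5, then let $\eta\to0$ and $\varepsilon\to0$. ∎

### A.3 Proofs of the Main Theorems

*Proof of Theorems 3.3 and 3.4.* Pad $Z$ with zeros if $n>1$. By (5), the target law gives $\{Z\in S_\theta\}$ probability at least $q(f)$. By Lemma A.2(1), every blind guide gives it probability at most $\rho(f)+O(\eta\log(1/\eta))$ for some $\theta$. Letting $\eta\to0$ yields $\mathrm{Err}(G)\ge q(f)-\rho(f)$. Lemma A.1(3) and (3) now prove Theorem 3.3.

For bounded guides, Lemma A.2(2) gives $\mathrm{Err}(G)\ge q(f)-p(f)$ in the same way. Indicators can be approximated in $L^1(p+q)$ by members of $\mathcal F$, so the supremum over $f$ is $\mathrm{TV}(p,q)$. ∎

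*Proof of Theorem 3.5.* Suppose $\Delta=0$. Use Section 3.2 independently in each window, with $\mathrm{TV}(q,p_\nu)\le\varepsilon$. Coupling window by window bounds the error of the trajectory law by $\varepsilon T/w$. Let $\varepsilon\to0$.

Now suppose $\Delta>0$. Let $\rho'$ be the bound in Lemma A.2(1). Choose $f$ and $\eta$ so that $\Delta'=q(f)-\rho'$ is positive and arbitrarily close to $\Delta$.

**Construction.** Take $z\in\mathbb R^N$ and independent uniform phases $\theta_1,\dots,\theta_N$. At the last step of window $i\le N$, redraw coordinate $i$ from $P_{\theta_i}(\cdot\mid X)$. Otherwise leave $z$ unchanged. This is Markov, because the last state–action pair of a window determines $X$.

The reward is $0$ before time $Nw$. From then on it is $1$ if
$$H(z):=\#\{i:z_i\in S_{\theta_i}\}\ \ge\ N(\rho'+\Delta'/2),$$
and $0$ otherwise. Under $\pi$ the $N$ hits are independent, each with probability at least $q(f)$. By Hoeffding's inequality, each such reward has mean at least $1-e^{-N\Delta'^2/2}$.

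**The guided trajectory.** Let $\mathcal H_i$ consist of the seed and the first $i$ sampler paths. Relative to running the first $N$ windows on the reference law, the full history has Girsanov density $\prod_{i\le N}L_i(\theta_i)$. Each function $L_i$ is determined by $\mathcal H_i$. Consequently:

- Given the full history, the phases are independent, with laws $\Pi_i(d\theta)\propto L_i(\theta)\,d\theta$.
- The phase $\theta_i$ is uniform given $\mathcal H_{i-1}$, and has law $\Pi_i$ given $\mathcal H_i$.

Let $W_i=\max_z\Pi_i\{\theta:z\in S_\theta\}$. The objective is continuous and periodic in $z$, so a measurable maximizer exists. Apply Lemma A.2 conditionally on $\mathcal H_{i-1}$, with that maximizer as the output. It gives $\mathbb E[W_i\mid\mathcal H_{i-1}]\le\rho'$.

Any generated state $\hat z_t$ is a function of the full history. Given that history, its hits are independent, with probabilities at most $W_i$. For $\tau\ge0$,
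$$\mathbb Ee^{\tau H(\hat z_t)}\le\mathbb E\prod_{i\le N}\big(1+(e^\tau-1)W_i\big)\le\big(1+(e^\tau-1)\rho'\big)^N.$$
The right side is a binomial moment generating function. The Chernoff–Hoeffding bound shows that each generated reward has mean at most $e^{-N\Delta'^2/2}$.

Sum over $t\ge Nw$, choose phases whose bias is at least the average, and let $\Delta'\to\Delta$. This proves the second bound. For the first, take $N=1$ and the reward $\mathbf 1\{z\in S_{\theta_1}\}$ for $t\ge w$; the gap is at least $\Delta'$ per step. Finally, $\mathrm{Bias}_T\le T$, so letting $T\to\infty$ and then $N\to\infty$ gives the limit. ∎

For row C of Table 1 with $w=1$ and $T=2$, the instance can be taken time-homogeneous, as in [1]. Use the kernel $P_\theta(\cdot\mid a)$ and the reward $\mathbf 1\{s\in S_\theta\}$. The initial state is given, so the bias is at least $\gamma\Delta'$ for some $\theta$.

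### A.4 Discrete Samplers

On a finite grid $0\le u_0<u_1<\cdots$, consider
$$y_{j+1}=y_j+(u_{j+1}-u_j)\,m_{p\otimes P}(u_j,y_j)+g_j+\epsilon_j.$$
The noise $\epsilon_j$ is centered, isotropic and Gaussian, with a prescribed variance of at least $u_{j+1}-u_j$. The shift $g_j$ is any function of the seed and $y_0,\dots,y_j$. This includes the DDPM update with either standard choice of variance.

Steps 3 and 4 bound $\sup_y\int_0^1|\xi_\theta(u,y)|^2d\theta$ by a piecewise continuous function $I(u)\le C'_\eta(1+u)^{-2}$. They show that $\frac12\int I$ is at most the right side of (9). The chain rule for KL divergence replaces (7) by
$$D\le\tfrac12\sum_j(u_{j+1}-u_j)I(u_j).$$

Suppose $u_{j+1}-u_j\le\chi(1+u_j)$ with $\chi\le1$. The terms with $u_j>\bar u$ sum to at most $2C'_\eta/(1+\bar u)$, by telescoping. The other terms form a Riemann sum of mesh at most $\chi(1+\bar u)$. Choose $\bar u$ large and then $\chi$ small, so that the total is at most $\int I+\eta$. Then (9) and Lemma A.2(1) hold on every such grid, with the same family $P_\theta$.

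## Appendix B Proofs for Section 4

*Proof of Corollary 4.1.* Injective affine maps preserve tilts and total variation. We may therefore take $p=\mathcal N(0,I)$ and $q=\mathcal N(\mu,\operatorname{diag}\sigma_j^2)$, so that $p_c=\mathcal N(c,I)$. The choice $\nu=\mathcal N(\mu,\operatorname{diag}(\sigma_j^2-1)_+)$ attains the stated distance.

For the converse, restrict to the coordinates with $\sigma_j<1$. The stated distance is attained on a centered ellipsoid $K$. Let $f$ indicate that these coordinates of $x-\mu$ lie in $K$. By Anderson's inequality [13], translating a centered Gaussian cannot increase the mass of a symmetric convex set. Thus $\rho(f)=\mathcal N(0,I)(K)$, and $\Delta\ge q(f)-\rho(f)$ gives equality.

The final inequality is $1-\mathrm{TV}(\mu_1,\mu_2)\le\int\sqrt{d\mu_1\,d\mu_2}$. ∎

*Proof of Corollary 4.2.* The vector $X$ is an injective affine image of the action sequence. That sequence has precision matrix $I$ under $\beta$ and $L^\top L$ under $\pi$, where $(La)_t=a_t-ka_{t-1}$.

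Consider the $\lfloor(w+1)/3\rfloor\ge w/4$ vectors $b_i=e_{3i}-\operatorname{sgn}(k)e_{3i+1}$. They have disjoint supports, and so do their images under $L$. Moreover,
$$|Lb_i|^2\ge1+(1+|k|)^2\ge(1+|k|)\,|b_i|^2.$$
By the min–max principle, at least $w/4$ of the $\sigma_j^2$ are at most $1/(1+|k|)$. For each of them,
$$\Big(\frac{2\sigma_j}{1+\sigma_j^2}\Big)^2=1-\Big(\frac{1-\sigma_j^2}{1+\sigma_j^2}\Big)^2\le1-\frac{k^2}9.$$
Each corresponding factor in Corollary 4.1 is thus at most $e^{-k^2/36}$. ∎

*Proof of Proposition 4.3.* All laws involved are sub-Gaussian. Their log-normalizers are convex in $y$ with at most quadratic growth, so their denoisers are locally Lipschitz with linear growth, locally uniformly in $u$. The equations are therefore well posed. By Girsanov's theorem, the KL divergence between two path laws is half the expected integral of the squared drift difference.

Let $y_u=uW+B_u$ with $W\sim\mu'$. The path determines $W$, and its conditional law given $W$ does not depend on $\mu'$. Hence
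$$\frac12\,\mathbb E\int_0^\infty|m_{\mu'}-m_\mu|^2(u,y_u)\,du=\mathrm{KL}(\mu'\,\|\,\mu).\tag{10}$$

Take any kernels $P_j$ whose support radii tend to $0$. On one probability space, let $X\sim q$, $Z_j\sim P_j(\cdot\mid X)$ and $y_u^j=u(X,Z_j)+B_u$. Define
$$g^j_u=(m_{q\otimes P_j}-m_{p\otimes P_j})(u,y^j_u).$$
Let $g_u$ be (4) evaluated at $uX+B^X_u$. By (10), both $g^j$ and $g$ have squared norm $2\,\mathrm{KL}(q\|p)<\infty$ in $L^2(du\times d\Pr)$.

For fixed $u$ and a fixed outcome, the weight $\exp((y^j_u)^Z\cdot z-u|z|^2/2)$ tends to $1$ uniformly on the support of $P_j$. Thus $g^j\to g$ pointwise. Pointwise convergence and equality of norms imply convergence in $L^2$.

The target path $y^j$ has drift $m_{p\otimes P_j}+g^j$. Its divergence from the guided path is therefore $\frac12\|g^j-g\|^2\to0$, and Pinsker's inequality bounds the error of the output. Since the sequence $P_j$ was arbitrary, the convergence is uniform. ∎

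## Appendix C Related Work

**Offline Diffusion.** Jackson et al. [14] guide a trajectory diffusion model with the target policy. Goli et al. [1] add the negative behavior score and stitching, and apply the method to OPE. Proposition 4.3 in effect denoises the actions first. It is related to the use of separate noise levels for separate coordinates [9, 17].

**Bias of Guidance.** The works [4–6] exhibit biases of particular guidance rules, and [11] learns the exact guidance from data. Theorem 3.3 optimizes over all blind rules and identifies the optimal error for each pair of laws.

**Steering with Score Oracles.** The closest work is by Moitra, Risteski and Rohatgi [7, 8]. They sample linear tilts by shifting the score, and treat low-rank convex rewards as mixtures of linear tilts. Our upper bound (3) applies their idea. They also prove NP-hardness for rank-one concave quadratic rewards with exponentially large entries, following earlier hardness results for posterior sampling [15]. Those results allow arbitrary score queries, and rely on growing dimension and complexity assumptions. Our lower bound restricts access to the guided path. In return it is unconditional, holds in two dimensions, and matches the upper bound exactly.

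**Proof Techniques.** Equation (1) is the stochastic localization form of diffusion sampling [9]. Comparing a planted law with a reference law is standard in lower bounds, including those for diffusion sampling [16]. The exact constant here comes from taking the divergence in the direction (7). Averaging over the phase then removes the dependence on the guide's search, and the heat-flow bound (8) controls what remains.
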